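\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial Networks at the Interpolation Threshold.\\
The Singularity Probability of Tensorized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with polynomial activations computes a polynomial in $d$ variables whose degree $k$ does not depend on the width. Let $\ell$ be the number of coefficients of such a polynomial. Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that $\ell$ samples force every interpolating student network to agree with its teacher when the inputs have a density. For general inputs with i.i.d.\ bounded coordinates, their bound is of order $d^{24k}$.

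We show that $\ell$ samples suffice for every such distribution and every fixed $k\geqslant2$, and we determine the probability of failure. This is the singularity probability of the $\ell\times\ell$ matrix of tensorized data. If the coordinates have atoms of masses $p_1,p_2,\dots$ and are not uniform on a finite set, it equals $(1+o(1))\binom{\ell}{2}(\sum_ip_i^2)^d$. Thus almost all failures come from drawing the same sample twice. For coordinates uniform on $s$ points it equals $s^{-d+o(d)}$, and in particular $2^{-d+o(d)}$ on the Boolean cube. These results extend the theorems of Tikhomirov and of Jain, Sah and Sawhney from matrices with independent entries to random tensors of every fixed degree.
\end{abstract}

\tableofcontents

\section{Introduction}
A very wide network can fit its training data in many ways, and a count of its weights says little about how these fits behave on new inputs. Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{EGKZ} proposed to count instead the coefficients of a polynomial regression model that represents the network. Their thesis is that once the sample size is large relative to this count, \emph{every} student that interpolates a teacher generalizes, whatever its width and however it was trained.

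For polynomial activations this thesis can be tested exactly. Teacher and student are then polynomials of degree at most $k$ in $d$ variables, and they lie in a space of some dimension $\ell\sim d^k/k!$. With fewer than $\ell$ samples there is always a bad interpolating student. If the inputs have a density, then $\ell$ samples suffice almost surely \cite[Theorem 3.3(b)]{EGKZ}, because a nonzero polynomial vanishes only on a null set. That argument gives nothing for binary, categorical, quantized or sparse inputs. For general inputs with i.i.d.\ coordinates, \cite[Theorem 3.3(a)]{EGKZ} requires order $d^{24k}$ samples.

Behind this gap is a singularity problem for a discrete random matrix. For $k=1$ it is essentially the classical problem for matrices with independent entries, whose exponential rate was found by Tikhomirov \cite{Tik}. For $k\geqslant2$, each row has about $d^k/k!$ entries that are functions of only $d$ random variables, and the methods built on independence of the entries do not apply directly. In this paper we find the rate for every fixed $k\geqslant2$ and every distribution considered in \cite{EGKZ}.

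\subsubsection*{Summary of results}
Let the input coordinates be i.i.d.\ with a non-constant law $P$ on $[-1,1]$ that has at least one atom, and put $q_r=\sum_xP(\{x\})^r$. Draw $N=\ell+j$ samples, where $j\geqslant0$ is fixed. If $j+2$ of them coincide, then fewer than $\ell$ are distinct, and a bad interpolating student exists. We prove that this obvious obstruction governs the probability of failure:
\[
\Prob(\text{a bad interpolating student exists})=
\begin{cases}
|S|^{-(j+1)d+o(d)}, & P\text{ uniform on a finite set }S,\\[2pt]
(1+o(1))\binom{N}{j+2}\,q_{j+2}^{\,d}, & \text{otherwise.}
\end{cases}
\]
This is the content of Theorems \ref{thm:rank} and \ref{thm:networks}. We also show that the square system is polynomially well conditioned (Theorem \ref{thm:smin}), so that the conclusion is stable under approximate interpolation.

All of these follow from an anti-concentration result, Theorem \ref{thm:zeros}. On the Boolean cube it implies the following. With probability $1-e^{-c\ell}$, every nonzero multilinear polynomial of degree at most $k$ that vanishes at $\ell-1$ random vertices has only $2^{o(d)}$ zeros on the whole cube.

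\subsubsection*{Proof techniques: High moments of high frequencies}
The outer structure of the proof is Tikhomirov's \cite{Tik}. Suppose that a polynomial vanishing on the data is too often close to zero. Consider the largest scale at which this happens. At that scale a union bound loses only a factor $C^\ell$. It therefore suffices to show that a \emph{random} polynomial has the same defect with probability $o(1)^\ell$.

Tikhomirov proves this estimate for linear forms by adding independent summands one at a time. Our main new step is a different proof, which works for polynomials (Proposition \ref{prop:high}). We remove the low frequencies from the small-ball probability and compute a moment of order $m=o(\ell)$ of what remains. After splitting the input coordinates into two groups, this moment is bounded by a product of two factors. The large group controls the volume spanned by $m$ rows, and contributes $e^{o(\ell)}$ at every scale allowed by its entropy. The small group supplies cancellation in exponential sums, and contributes $d^{-c\ell}$.

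\subsubsection*{Prior literature on singularity and random tensors}
For an $n\times n$ matrix of independent signs, Koml\'os \cite{Kom} proved that the singularity probability tends to zero. Kahn, Koml\'os and Szemer\'edi \cite{KKS} gave the first exponential bound. After several improvements, including \cite{TV}, Tikhomirov \cite{Tik} obtained $(1/2+o(1))^n$. Jain, Sah and Sawhney \cite{JSS} treated all finitely supported entry distributions. They found the exact asymptotics for non-uniform distributions and the exponential rate for uniform ones. Our theorem has the same form. We borrow their idea of restricting to typical rows, which exploits the gap between Shannon entropy and collision entropy.

For tensorized Boolean data of fixed degree, Abbe, Shpilka and Wigderson \cite{ASW} showed that $(1-o(1))\ell$ random rows are independent with high probability. Baldi and Vershynin \cite{BV} used this to count polynomial threshold functions, and Vershynin \cite{Ver} studied the conditioning of non-symmetric random tensors below the dimension threshold. The closest work to ours is that of Luh \cite{Luh}. He proved that, on the Boolean cube and for every fixed degree, exactly $\ell$ rows are independent with probability tending to one. To our knowledge the exponential rate was not known for any $k\geqslant2$.

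Several standard ideas enter the proof. We use the separate treatment of compressible vectors from \cite{RV}, the small-ball method of \cite{Men}, decoupling as in \cite{CTV}, and the polynomial Littlewood--Offord theorem of \cite{MNV}. Lemma \ref{lem:typical} is a robust substitute for the subspace bound used in \cite{ASW}. Its last step is a spectral argument in the style of \cite{For}.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $P$, $k$ and the fixed parameters $j$ and $h$ below, but never on $d$. The dimension $d$ is always assumed to be large in terms of all fixed parameters.

\subsubsection*{Paper Organization}
Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the main results. Section \ref{sec:zeros} states and proves the anti-concentration theorem. Section \ref{sec:proofs} deduces the main results from it.

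\section{Model and Preliminaries}\label{sec:model}
\paragraph{Model.}
Fix a polynomial activation $\sigma$ of degree $\kappa\geqslant2$ and a depth $L\geqslant1$. A network is a function
\[
f(x)=a^T\sigma\bigl(W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L\bigr),\qquad x\in\R^d,
\]
with arbitrary widths, weights and biases. It is a polynomial of degree at most $k=\kappa^L$. A teacher network $f^*$ labels i.i.d.\ samples $X^{(1)},\dots,X^{(N)}$. The generalization error and the training error of a student network $f$ are
\[
\mathcal L(f)=\E\bigl(f(X)-f^*(X)\bigr)^2,\qquad
\widehat{\mathcal L}(f)=\frac1N\sum_{i=1}^N\bigl(f(X^{(i)})-f^*(X^{(i)})\bigr)^2,
\]
where $X$ is a fresh sample. The student \emph{interpolates} if $\widehat{\mathcal L}(f)=0$.

\paragraph{Admissible distributions.}
The following is in force throughout. The distributions are those called admissible in \cite{EGKZ}.
\begin{Assumption}
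The degree $k\geqslant2$ is fixed. The samples have law $\mu=P^{\otimes d}$, where $P$ is a fixed non-constant distribution with support $S\subseteq[-1,1]$.
\end{Assumption}
Put $p(x)=P(\{x\})$ and let $Z\sim P$. Define $q_1=1$ and
\[
q_r=\sum_xp(x)^r=\E\,p(Z)^{r-1}\quad(r>1),\qquad H=\E\log\frac1{p(Z)}\in(0,\infty].
\]
We call $P$ \emph{uniform} if it is uniform on a finite set. Suppose $P$ has an atom. Then $p(Z)$ is almost surely constant exactly when $P$ is uniform. By Chebyshev's association inequality and Jensen's inequality,
\begin{equation}\label{eq:q}
q_{r+1}\geqslant q_rq_2,\qquad q_2\geqslant e^{-H},
\end{equation}
and the second inequality is an equality exactly when $P$ is uniform.

\paragraph{Tensorized data.}
Let $T_0=1,T_1,\dots$ be the orthonormal polynomials of $P$, with positive leading coefficients. Set
\[
\mathcal C=\Bigl\{\alpha\in\mathbb Z_{\geqslant0}^d:\ \sum_r\alpha_r\leqslant k,\ \ \alpha_r<|S|\text{ for all }r\Bigr\},\qquad
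\phi(x)=\Bigl(\prod_{r=1}^dT_{\alpha_r}(x_r)\Bigr)_{\alpha\in\mathcal C},
\]
and $\ell=|\mathcal C|$. Since $\binom dk\leqslant\ell\leqslant\binom{d+k}{k}$, we have $\ell=(1+o(1))d^k/k!$.

We identify $u\in\R^\ell$ with the polynomial $u(x)=\langle u,\phi(x)\rangle$, so that $\E\,u(X)^2=\|u\|^2$. Every polynomial of degree at most $k$ agrees on $S^d$ with exactly one such $u$. Write $\xi_r=\xi_r(x)=T_1(x_r)$. Each product of at most $k$ distinct $\xi_r$ is an entry of $\phi$.

Finally, $\Phi_N\in\R^{N\times\ell}$ is the matrix with rows $\phi(X^{(i)})$. It differs from the monomial matrix of \cite{EGKZ} by a change of basis, so the two have the same rank.

\section{Main Results}\label{sec:main}
\subsection{Polynomial Regression at the Interpolation Threshold}
Least squares identifies a polynomial of degree at most $k$ from noiseless labels exactly when $\rank\Phi_N=\ell$. If $P$ has no atoms, this holds almost surely for $N\geqslant\ell$, since a nonzero polynomial is then almost surely nonzero. Our main theorem covers all remaining distributions.

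\begin{theorem}\label{thm:rank}
Suppose that $P$ has an atom. Fix an integer $j\geqslant0$ and let $N=\ell+j$.
\begin{itemize}
\item[(a)] If $P$ is not uniform, then
\[
\Prob(\rank\Phi_N<\ell)=\bigl(1+O(e^{-cd})\bigr)\binom{N}{j+2}\,q_{j+2}^{\,d}.
\]
\item[(b)] If $P$ is uniform, then
\[
\Prob(\rank\Phi_N<\ell)=|S|^{-(j+1)d+o(d)}.
\]
\end{itemize}
\end{theorem}

For $x\in\{\pm1\}^{d+1}$, the tensor $x^{\otimes k}$ is determined up to sign by the monomials of degree at most $k$ in the $d$ signs $x_rx_{d+1}$. Part (b) therefore says that $\sum_{r\leqslant k}\binom dr$ independent random tensors $x^{\otimes k}$ are linearly dependent with probability $2^{-d+o(d)}$.

The assumption $k\geqslant2$ is needed. An input coordinate is constant across all samples with probability $e^{-\Theta(\ell)}$, and for $k=1$ this event can dominate.

The next result quantifies invertibility. It holds with or without atoms.

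\begin{theorem}\label{thm:smin}
For every $t\geqslant0$,
\[
\Prob\bigl(\sigma_{\min}(\Phi_\ell)\leqslant t\bigr)\leqslant C\ell t+e^{-cd}.
\]
If $P$ is uniform, the last term may be replaced by $|S|^{-d+o(d)}$.
\end{theorem}

These theorems are proved in Sections \ref{sec:pf-rank} and \ref{sec:pf-smin}.

\subsection{Consequences for Overparametrized Networks}
\begin{theorem}\label{thm:networks}
Let $k=\kappa^L$ and let $f^*$ be any teacher network. Let $\mathcal A_N$ be the event that some student of depth $L$, of any width, interpolates the $N$ samples and has positive generalization error.
\begin{itemize}
\item[(a)] $\mathcal A_N=\{\rank\Phi_N<\ell\}$. Thus $\mathcal A_N$ is certain for $N<\ell$. If $P$ has an atom, then $\Prob(\mathcal A_{\ell+j})$ is given by Theorem \ref{thm:rank}.
\item[(b)] Let $N=\ell$ and $\delta\in(0,1)$. With probability at least $1-\delta-e^{-cd}$, every student $f$ of depth $L$ satisfies $\mathcal L(f)\leqslant C\ell^3\delta^{-2}\,\widehat{\mathcal L}(f)$.
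\end{itemize}
\end{theorem}

So the number of regression coefficients is the exact sample size at which all interpolating students begin to generalize, for every admissible distribution. The proof is in Section \ref{sec:pf-networks}.

\begin{remark}
For uniform $P$ we determine only the exponential rate. We expect the answer $(1+o(1))\binom\ell2|S|^{-d}$ when $j=0$, but do not prove it. We do not claim that the factor $\ell$ in Theorem \ref{thm:smin} is optimal. Degrees growing with $d$ and non-polynomial activations are not treated.
\end{remark}

\section{General Bounds on Polynomials That Vanish on the Data}\label{sec:zeros}
\paragraph{Further Notation.}
Let
\[
\K=\bigl\{u\in\R^\ell:\ \|u\|=1,\ \ u(X^{(1)})=\dots=u(X^{(\ell-1)})=0\bigr\}.
\]
Write $\widehat u(t)=\E\,e^{\ii tu(X)}$, and let $\gamma$ be the Gaussian measure $\mathcal N(0,I/\ell)$ on $\R^\ell$.

\subsection{Main Result}
\begin{theorem}\label{thm:zeros}
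Fix $0<h<H$. There is a deterministic set $\Omega\subseteq[-1,1]^d$ with $\mu(\Omega)\geqslant1-e^{-cd}$ such that, with probability at least $1-e^{-c\ell}$,
\[
\mu\{x\in\Omega:\ |u(x)|\leqslant\delta\}\leqslant C\bigl(\delta+e^{-hd}\bigr)
\qquad\text{for all }u\in\K\text{ and }\delta\geqslant0.
\]
If $P$ is uniform, one can take $\mu(\Omega)=1$.
\end{theorem}

The rest of this section proves Theorem \ref{thm:zeros}. The parameter $h$ is fixed throughout.

\subsection{Auxiliary Results: Standard Tools}
We use two cited results. The first is a weakened form of the polynomial Littlewood--Offord theorem.

\begin{theorem}[Meka, Nguyen and Vu \cite{MNV}]\label{thm:MNV}
Let $F$ be a multilinear polynomial of degree $k$ in independent uniform signs. Suppose that $r\geqslant2$ monomials of degree $k$, on pairwise disjoint sets of variables, have coefficients of absolute value at least $\delta$. Then $F$ lies in any given interval of length $\delta$ with probability at most $C_kr^{-1/3}$.
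\end{theorem}

A family $\mathcal F\subseteq[a]^n$ \emph{shatters} $R\subseteq[n]$ if one can choose two distinct symbols at each position of $R$ so that all $2^{|R|}$ combinations occur as restrictions of members of $\mathcal F$.

\begin{theorem}[Natarajan's lemma {\cite[Lemma 29.4]{SB}}]\label{thm:Nat}
If the largest set shattered by $\mathcal F\subseteq[a]^n$ has size $r$, then $|\mathcal F|\leqslant(na^2)^r$.
\end{theorem}

We also use the symmetrization, contraction, bounded differences, Efron--Stein and Gaussian Poincar\'e inequalities \cite{BLM}, and the Hanson--Wright inequality \cite{HW}. The Fej\'er kernel satisfies
\begin{equation}\label{eq:fejer}
\int_{-s}^s\Bigl(1-\frac{|t|}s\Bigr)e^{\ii tz}\,dt=s\Bigl(\frac{\sin(sz/2)}{sz/2}\Bigr)^2\geqslant\frac s2\,\one\{|z|\leqslant1/s\},
\end{equation}
which gives Esseen's inequality
\begin{equation}\label{eq:esseen}
\Prob(|u(X)|\leqslant\delta)\leqslant2\delta\int_{-1/\delta}^{1/\delta}|\widehat u(t)|\,dt.
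\end{equation}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\|\phi(x)\|^2\leqslant C\ell$ on $[-1,1]^d$, and $\E\bigl|\|\phi(X)\|^2/\ell-1\bigr|\leqslant Cd^{-1/2}$.
\item[(b)] $\Prob(|u(X)|\geqslant\|u\|/2)\geqslant c$ for every $u\in\R^\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
The entries of $\phi$ are bounded and have second moment one. Each input coordinate affects at most $C\ell/d$ of them. Part (a) follows from the Efron--Stein inequality.

For (b) we use Bonami's induction. Write $u=u_0+w$, where $w=\sum_{r\geqslant1}T_r(x_d)u_r$ and no $u_r$ involves $x_d$. Since $\E u_0^3w=0$, we have $\E u^4\leqslant\E u_0^4+8\E u_0^2w^2+3\E w^4$. Hence
\[
\|u\|_{L^4}^2\leqslant\|u_0\|_{L^4}^2+4\|w\|_{L^4}^2\leqslant\|u_0\|_{L^4}^2+C\sum_{r\geqslant1}\|u_r\|_{L^4}^2.
\]
As $\deg u_r<\deg u$ for $r\geqslant1$, induction on $d$ gives $\|u\|_{L^4}^2\leqslant C^{\deg u}\|u\|^2$. Now apply the Paley--Zygmund inequality.
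\end{proof}

\paragraph{Blocks.}
Given an integer $B\geqslant k$, choose $B$ disjoint blocks of $b=\lfloor d/B\rfloor$ coordinates. For a set $I$ of $k$ blocks, let $u^I\in(\R^b)^{\otimes k}$ collect the coefficients in $u$ of the products $\xi_{r_1}\cdots\xi_{r_k}$ with one index in each block of $I$. Different sets $I$ use disjoint sets of coefficients, and the total number used is
\begin{equation}\label{eq:count}
\binom Bkb^k\geqslant\bigl(1-k^2/B-o(1)\bigr)\ell.
\end{equation}

Let $X'$ be an independent copy of $X$, and put $y_r=\xi_r(X)-\xi_r(X')$. These variables are i.i.d., bounded and symmetric, with variance $2$. Call their law $\nu$. For $\omega\in\{\pm1\}^B$, let $X^\omega$ agree with $X'$ on the blocks where $\omega=-1$, and with $X$ elsewhere. Then $u(X^\omega)$ is a multilinear polynomial in $\omega$ of degree at most $k$. An entry of $\phi$ that involves all $k$ blocks of $I$ must be one of the products above. Therefore
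\begin{equation}\label{eq:coef}
\text{the coefficient of }\prod_{a\in I}\omega_a\text{ in }u(X^\omega)\text{ is }2^{-k}u^I[y],
\end{equation}
where $u^I[y]$ is the multilinear form $u^I$ evaluated at the corresponding $k$ blocks of $y$.

\subsection{Auxiliary Results: Random Polynomials}
We first show that the characteristic function of a Gaussian polynomial is very rarely large.

\begin{lemma}\label{lem:weyl}
For $1\leqslant\lambda\leqslant d^{1/3}$ and $t\neq0$,
\[
\gamma\bigl\{v:\ |\widehat v(t)|\geqslant e^{-\lambda}\bigr\}\leqslant
\left(\frac{C\sqrt\lambda}{\min\{|t|,\sqrt d\}}\right)^{(1-\frac1{16k})\ell}.
\]
\end{lemma}
\begin{proof}
We may assume $t>0$. By \eqref{eq:count}, we can fix $B$ and $\epsilon\in(0,1)$, depending only on $k$, such that $n=\lfloor(1-\epsilon)b\rfloor$ satisfies
\begin{equation}\label{eq:exponent}
\binom Bkb\,n^{k-1}\geqslant\Bigl(1-\frac1{16k}\Bigr)\ell.
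\end{equation}
For $U\in(\R^b)^{\otimes r}$ let $\beta(U)=\E\exp(\ii U[y^1,\dots,y^r])$, where the $y^a$ are independent with law $\nu^{\otimes b}$. The characteristic function $\chi$ of $\nu$ takes values in $[0,1]$, since $\nu$ is the law of a difference of two i.i.d.\ variables. Integrating out $y^r$ shows that $\beta(U)\in[0,1]$.

Condition on the coordinates outside the blocks of $I$, and apply the Cauchy--Schwarz inequality once in each block of $I$. By \eqref{eq:coef}, this gives the decoupling inequality
\begin{equation}\label{eq:decouple}
|\widehat v(t)|^{2^k}\leqslant\beta(tv^I)\qquad\text{for every }I.
\end{equation}

We claim the following for $1\leqslant r\leqslant k$ and $1\leqslant\lambda\leqslant\sqrt b+k-r$. If $U=U_0+tb^{-r/2}G$, where $U_0$ is deterministic and $G$ has i.i.d.\ standard Gaussian entries, then
\begin{equation}\label{eq:tensor}
\Prob\bigl(\beta(U)\geqslant e^{-\lambda}\bigr)\leqslant
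\left(\frac{C\sqrt\lambda}{\min\{t,\sqrt b\}}\right)^{bn^{r-1}}.
\end{equation}

\emph{The case $r=1$.} Let $Y\sim\nu$, and note that $c_0=\Prob(|Y|\geqslant1)>0$. We have $\chi(z)\leqslant\exp(-\E(1-\cos zY))$. For $M>0$, Jensen's inequality therefore gives
\[
\chi(z)^M\leqslant\E\bigl[e^{-c_0M(1-\cos zY)}\,\big|\,|Y|\geqslant1\bigr].
\]
For a fixed $Y$ with $|Y|\geqslant1$, the variable $U_aY$ modulo $2\pi$ has density at most $C/\min\{t/\sqrt b,1\}$. Also $\int_0^{2\pi}e^{-c_0M(1-\cos z)}dz\leqslant C/\sqrt M$. Taking $M=b/\lambda$, we get
\[
\E\chi(U_a)^M\leqslant C\sqrt\lambda/\min\{t,\sqrt b\}.
\]
Since $\beta(U)=\prod_a\chi(U_a)$ and $e^{\lambda M}=e^b$, Markov's inequality gives \eqref{eq:tensor}.

\emph{The inductive step.} Let $U[y]$ denote the contraction of the first index of $U$ with $y\sim\nu^{\otimes b}$. Then $\beta(U)=\E_y\beta(U[y])$. If $\beta(U)\geqslant e^{-\lambda}$, it follows that $\beta(U[y])\geqslant e^{-\lambda-1}$ with probability at least $e^{-\lambda}/2$. By the Hanson--Wright inequality, for every subspace $W$ of dimension at most $n$,
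\[
\Prob\bigl(\dist(y,W)^2<\epsilon b\bigr)\leqslant2e^{-cb}\leqslant e^{-\lambda}/4.
\]
Draw $y^1,\dots,y^n$ independently. Consider the event that every $y^a$ satisfies $\beta(U[y^a])\geqslant e^{-\lambda-1}$ and has distance at least $\sqrt{\epsilon b}$ from the span of its predecessors. For each $U$ with $\beta(U)\geqslant e^{-\lambda}$, this event has probability at least $(e^{-\lambda}/4)^n$.

Now fix instead $y^1,\dots,y^n$ satisfying the distance conditions. Given $U[y^1],\dots,U[y^{a-1}]$, the tensor $U[y^a]$ has the form in the claim, with order $r-1$ and a parameter at least $\sqrt\epsilon\,t$. The inductive hypothesis and Fubini's theorem give
\[
\Prob\bigl(\beta(U)\geqslant e^{-\lambda}\bigr)\leqslant(4e^\lambda)^n
\left(\frac{C\sqrt{\lambda+1}}{\min\{\sqrt\epsilon\,t,\sqrt b\}}\right)^{bn^{r-1}}.
\]
Since $4e^\lambda\leqslant2^b$, this proves \eqref{eq:tensor}.

Under $\gamma$ the tensors $tv^I$ are independent. Each has the form in the claim, with $r=k$ and parameter $t(b^k/\ell)^{1/2}\geqslant ct$. The lemma follows from \eqref{eq:decouple}, from \eqref{eq:tensor} with $2^k\lambda$ in place of $\lambda$, and from \eqref{eq:exponent}.
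\end{proof}

Next we construct the set $\Omega$ of typical inputs. Let $m$ be the least even integer with $m\geqslant\ell d^{-1/40}$.

\begin{lemma}\label{lem:typical}
There are constants $\epsilon,\eta>0$ with the following property. Let $d'=\lfloor\epsilon d\rfloor$, and let $\psi(x)$ be the vector of products $\prod_{r\in J}\xi_r$ over $J\subseteq\{d'+1,\dots,d\}$ with $1\leqslant|J|\leqslant k$. There is a set $\Omega$, depending only on the coordinates beyond $d'$, such that $\mu(\Omega)\geqslant1-e^{-cd}$ and
\[
\mu\{x\in\Omega:\ \dist(\psi(x),W)\leqslant\eta\}\leqslant e^{-hd}
\]
for every subspace $W$ of dimension at most $m$. If $P$ is uniform, then $\mu(\Omega)=1$.
\end{lemma}
\begin{proof}
Choose finitely many disjoint closed intervals $A_1,\dots,A_a\subseteq[-1,1]$, possibly single points, with masses $\pi_i>0$ and total mass $w$, such that
\begin{equation}\label{eq:cells}
\sum_i\pi_i\log(w/\pi_i)>h.
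\end{equation}
If $P$ is purely atomic, take sufficiently many atoms, and all of them when $S$ is finite. Otherwise let $\alpha>0$ be the mass of the non-atomic part, and let $\delta>0$ be small. Delete small neighborhoods of the atoms of mass above $\delta/2$. Cut the remainder into intervals of mass at most $\delta$, and shrink these slightly. This can be done with $w\geqslant\alpha/2$, and the sum in \eqref{eq:cells} is then at least $\frac\alpha2\log\frac{\alpha}{2\delta}>h$.

Let $\iota$ equal $\log(w/\pi_i)$ on $A_i$, and zero outside the intervals. By \eqref{eq:cells}, we can choose $\epsilon$ and $h'$ with $h<h'<(1-\epsilon)\E\iota(Z)$. Define
\[
\Omega=\Bigl\{x:\ \sum_{r>d'}\iota(x_r)\geqslant h'd\Bigr\}.
\]
Hoeffding's inequality gives $\mu(\Omega)\geqslant1-e^{-cd}$. For uniform $P$ the function $\iota$ is constant on $S$, so $\mu(\Omega)=1$.

Condition on the set of positions $r>d'$ at which $x_r\in\bigcup_iA_i$. The \emph{pattern} of $x$ records the interval containing $x_r$ at each of these positions. The pattern of any point of $\Omega$ has conditional probability at most $e^{-h'd}$. So it suffices to show that the points with $\dist(\psi(x),W)\leqslant\eta$ have only $e^{o(d)}$ patterns.

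Suppose that these patterns shatter a set $R$ of $n\geqslant k$ positions. The intervals are separated. Hence there are bounded numbers $\theta_r$, and points $x_\omega$ indexed by $\omega\in\{\pm1\}^R$, such that
\[
\dist(\psi(x_\omega),W)\leqslant\eta,\qquad \omega_r\bigl(\xi_r(x_\omega)-\theta_r\bigr)\geqslant c\quad(r\in R).
\]
For a $k$-subset $J$ of $R$, the product $\prod_{r\in J}(\xi_r-\theta_r)$ is a $C$-Lipschitz affine function of $\psi$. Let $M_{\omega,J}$ be the value of this affine function at the projection of $\psi(x_\omega)$ onto $W$. Then $\rank M\leqslant m+1$.

Put $\Sigma_{\omega,J}=\prod_{r\in J}\omega_r$. If $\eta$ is a small enough constant, then $c\leqslant\Sigma_{\omega,J}M_{\omega,J}\leqslant C$ for all $\omega$ and $J$. The columns of $\Sigma$ are orthogonal, so its operator norm is $2^{n/2}$. Thus
\[
c\,2^n\binom nk\leqslant\langle\Sigma,M\rangle\leqslant2^{n/2}\sqrt{m+1}\,\|M\|_F\leqslant C\,2^n\sqrt{(m+1)\binom nk}.
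\]
It follows that $n\leqslant Cm^{1/k}\leqslant Cd^{1-1/(40k)}$. By Theorem \ref{thm:Nat}, the number of patterns is $e^{o(d)}$.
\end{proof}

From now on $\Omega$ is this set. Write
\[
\widehat v_\Omega(t)=\E\bigl[\one_\Omega(X)e^{\ii tv(X)}\bigr],\qquad
\rho(v,\delta)=\mu\{x\in\Omega:|v(x)|\leqslant\delta\},\qquad \tau=d^{1/20}.
\]
The next estimate is the central step of the paper.

\begin{proposition}\label{prop:high}
Let $\tau\leqslant s\leqslant e^{hd}$ and
\[
Q_s(v)=\int_{\tau\leqslant|t|\leqslant s}\Bigl(1-\frac{|t|}s\Bigr)\widehat v_\Omega(t)\,dt.
\]
Then $\gamma\{v:Q_s(v)\geqslant1\}\leqslant d^{-c\ell}$.
\end{proposition}
\begin{proof}
Since $Q_s$ is real and $m$ is even, it suffices to show that $\int Q_s^m\,d\gamma\leqslant d^{-c\ell}$. Let $x^1,\dots,x^m$ be independent with law $\mu$, and let $\mathcal R=\{t\in\R^m:\tau\leqslant|t_i|\leqslant s\text{ for all }i\}$. Expanding the power and integrating over $v$ gives
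\[
\int Q_s^m\,d\gamma\leqslant\int_{\mathcal R}\E\Bigl[\prod_i\one_\Omega(x^i)\,
\exp\Bigl(-\frac1{2\ell}\Bigl\|\sum_it_i\phi(x^i)\Bigr\|^2\Bigr)\Bigr]dt.
\]
Let $\phi'$ be the analogue of $\phi$ for the first $d'$ coordinates. Its dimension is $\ell'\geqslant c\ell$. The vectors $\phi'$ and $\psi$ are disjoint parts of $\phi$, and $\phi'(X)$ is independent of the pair $(\psi(X),\one_\Omega(X))$. So the right side is at most $F_1F_2$, where
\begin{align*}
F_1&=\sup_{t\in\mathcal R}\ \E\exp\Bigl(-\frac1{2\ell}\Bigl\|\sum_it_i\phi'(x^i)\Bigr\|^2\Bigr),\\
F_2&=\E\Bigl[\prod_i\one_\Omega(x^i)\int_{[-s,s]^m}\exp\Bigl(-\frac1{2\ell}\Bigl\|\sum_it_i\psi(x^i)\Bigr\|^2\Bigr)dt\Bigr].
\end{align*}

\emph{Bounding $F_1$.} For fixed $t$, the expectation equals $\E\prod_i\widehat w\bigl(t_i\sqrt{\ell'/\ell}\bigr)$, where $w\sim\mathcal N(0,I/\ell')$ is a random polynomial in $d'$ variables. Apply Lemma \ref{lem:weyl} in dimension $d'$ with $\lambda=d^{1/20}$. Each frequency is at least $c\tau$ in absolute value. So all $m$ factors have modulus at most $e^{-\lambda}$, except with probability $m(Cd^{-1/40})^{\ell'/2}$. Since $\lambda m\geqslant\ell d^{1/40}$,
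\[
F_1\leqslant e^{-\lambda m}+m(Cd^{-1/40})^{\ell'/2}\leqslant d^{-c\ell}.
\]

\emph{Bounding $F_2$.} Let $\Delta_i$ be the distance from $\psi(x^i)$ to the span of its predecessors. By Gram--Schmidt orthogonalization,
\[
\Bigl\|\sum_it_i\psi(x^i)\Bigr\|^2=\sum_{i:\,\Delta_i>0}\bigl(\Delta_it_i+a_i(t_{i+1},\dots,t_m)\bigr)^2
\]
for some linear forms $a_i$. Integrating over $t_1,t_2,\dots$ in this order bounds the integral in $F_2$ by $\prod_i\min\{2s,\sqrt{2\pi\ell}/\Delta_i\}$. By Lemma \ref{lem:typical},
\[
\E\Bigl[\one_\Omega(x^i)\min\{2s,\sqrt{2\pi\ell}/\Delta_i\}\,\Big|\,x^1,\dots,x^{i-1}\Bigr]
\leqslant2se^{-hd}+\sqrt{2\pi\ell}/\eta\leqslant C\sqrt\ell.
\]
Hence $F_2\leqslant(C\sqrt\ell)^m=e^{o(\ell)}$, and $F_1F_2\leqslant d^{-c\ell}$.
\end{proof}

\subsection{Auxiliary Results: The Kernel}
The following lemma transfers estimates from $\gamma$ to $\K$. Let $\mathcal E$ be the event that at most $\ell/d$ of the samples $X^{(1)},\dots,X^{(\ell-1)}$ lie outside $\Omega$. Then
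\begin{equation}\label{eq:E}
\Prob(\mathcal E^c)\leqslant(\ell e^{-cd})^{\ell/d}\leqslant e^{-c\ell}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $1\leqslant s\leqslant e^{hd}$, let $\Lambda\geqslant1$, and let $\V\subseteq\R^\ell$ be a Borel set. Let $\mathcal U$ be the set of unit vectors $u$ such that
\begin{itemize}
\item[(i)] $\rho(u,\delta)\leqslant\Lambda\delta$ for all $\delta\geqslant1/s$, and
\item[(ii)] $\Prob(u+g/s\in\V)\geqslant1/2$, where $g\sim\gamma$.
\end{itemize}
Then $\Prob\bigl(\mathcal E\cap\{\K\cap\mathcal U\neq\varnothing\}\bigr)\leqslant(C\Lambda)^\ell\gamma(\V)$.
\end{lemma}
\begin{proof}
Define $\Theta(v)=\E[\one_\Omega(X)e^{-s^2v(X)^2}]$. Fix samples for which $\mathcal E$ holds, and suppose that $u\in\K\cap\mathcal U$. Let $v=u+g/s$. For each $x$, the variable $g(x)$ is a centered Gaussian with variance at most $C$, by Lemma \ref{lem:basic}(a). Using (i) for the first bound below and $u\in\K$ for the second, we get
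\[
\E_g\Theta(v)\leqslant\E\bigl[\one_\Omega(X)e^{-cs^2u(X)^2}\bigr]\leqslant\frac{C\Lambda}s,\qquad
\E_g\sum_{i<\ell}s^2v(X^{(i)})^2\leqslant C\ell,\qquad \E_g\|v\|^2\leqslant2.
\]
Combine (ii) with three applications of Markov's inequality. With probability at least $1/4$, we have $\sum_{i<\ell}s^2v(X^{(i)})^2\leqslant C\ell$, and $v$ lies in the deterministic set
\[
\V'=\{v\in\V:\ \Theta(v)\leqslant C\Lambda/s,\ \|v\|^2\leqslant24\}.
\]
On $\V'$, the law of $v$ has density at most $s^\ell e^{12\ell}$ with respect to $\gamma$. Put $n=\ell-1-\lfloor\ell/d\rfloor$. Since at least $n$ of the samples lie in $\Omega$, we conclude that
\[
1\leqslant(Cs)^\ell\sum_{J\subseteq[\ell-1],\,|J|=n}\ \int_{\V'}\prod_{i\in J}\one_\Omega(X^{(i)})\,e^{-s^2v(X^{(i)})^2}\,d\gamma(v).
\]
The right side does not involve $u$. Its expectation over the samples is at most
\[
(2Cs)^\ell(C\Lambda/s)^n\gamma(\V).
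\]
This proves the lemma, because $s^{\ell-n}\leqslant e^{h(d+\ell)}\leqslant C^\ell$.
\end{proof}

To start the argument we need a small saving at bounded frequencies.

\begin{lemma}\label{lem:coarse}
Let $B$ be any sufficiently large fixed integer, and let $t_0=B^{k/2}$. With probability at least $1-e^{-c\ell}$, every $u\in\K$ satisfies
\begin{equation}\label{eq:coarse}
\int_{-t_0}^{t_0}|\widehat u(t)|\,dt\leqslant t_0^{1-1/(4k)}.
\end{equation}
\end{lemma}
\begin{proof}
In this proof the constants do not depend on $B$.

Let $\theta\in(0,1)$, let $V$ be a fixed subspace of dimension at most $\theta\ell$, and let $\mathcal N$ be the set of unit vectors within distance $\theta$ of $V$. Put $\zeta(z)=\min\{|z|,1\}$ and
\[
D=\sup_{u\in\mathcal N}\sum_{i<\ell}\Bigl(\E\zeta(u(X))-\zeta(u(X^{(i)}))\Bigr).
\]
Let $G=\sum_{i<\ell}\pm\phi(X^{(i)})$, with independent uniform signs, and let $\Pi_V$ be the projection onto $V$. Symmetrization and contraction give
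\[
\E D\leqslant2\E\bigl(\|\Pi_VG\|+\theta\|G\|\bigr)\leqslant4\sqrt\theta\,\ell.
\]
If $\K$ meets $\mathcal N$, then $D\geqslant c\ell$ by Lemma \ref{lem:basic}(b). Fix $\theta$ to be a small enough constant. By the bounded differences inequality, $\K$ then meets $\mathcal N$ with probability at most $e^{-c\ell}$.

Use $B$ blocks, and call $I$ \emph{heavy} for $u$ if $\|u^I\|>\theta B^{-k/2}$. Then $u$ is within distance $\theta$ of the subspace
\[
V=\{v:\ v^I=0\text{ for every }I\text{ that is not heavy for }u\}.
\]
If at most $\frac\theta2\binom Bk$ sets are heavy and $B\geqslant4k^2/\theta$, then $\dim V\leqslant\theta\ell$ by \eqref{eq:count}. There are at most $2^{B^k}$ such subspaces. So with probability at least $1-e^{-c\ell}$, every $u\in\K$ has more than $\frac\theta2\binom Bk$ heavy sets. We show that this property implies \eqref{eq:coarse}.

Each set $I$ meets at most $\frac{k^2}B\binom Bk$ sets, so there are $cB$ pairwise disjoint heavy sets. For these, the variables $u^I[y]$ are independent. Each has absolute value at least $c/t_0$ with probability at least $c$, by Lemma \ref{lem:basic}(b) applied to a rescaling of $\nu$. Except with probability $e^{-cB}$, at least $cB$ of them are this large.

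Condition on $X$ and $X'$, and apply Theorem \ref{thm:MNV} to $\omega\mapsto u(X^\omega)$, using \eqref{eq:coef}. Since $X^\omega$ has law $\mu$, we obtain
\[
\sup_z\Prob\bigl(|u(X)-z|\leqslant1/t_0\bigr)\leqslant CB^{-1/3}.
\]
Consequently,
\[
\int_\R|\widehat u(t)|^2e^{-t^2/(2t_0^2)}dt=\sqrt{2\pi}\,t_0\,\E e^{-t_0^2(u(X)-u(X'))^2/2}\leqslant Ct_0B^{-1/3}.
\]
By the Cauchy--Schwarz inequality, the integral in \eqref{eq:coarse} is at most $Ct_0B^{-1/6}=Ct_0^{1-1/(3k)}$. This proves \eqref{eq:coarse} for large $B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zeros}}
\begin{proof}
Let $B$ and $t_0\geqslant4$ be as in Lemma \ref{lem:coarse}, and put $\Lambda_0=2t_0^{1-1/(4k)}$. We fix $B$ at the end of Step 1. Until then the constants do not depend on it.

\paragraph{Step 1: Frequencies up to $\tau^2$.}
We show that with probability at least $1-e^{-c\ell}$, every $u\in\K$ satisfies
\begin{equation}\label{eq:middle}
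\int_{-\tau^2}^{\tau^2}|\widehat u(t)|\,dt\leqslant\Lambda_0.
\end{equation}
Let $u$ be a unit vector that satisfies \eqref{eq:coarse} but not \eqref{eq:middle}. Then there is a least $t_*\in[t_0,\tau^2]$ with $|\widehat u(t_*)|\geqslant t_*^{-2}$. Let $s$ be the least number with $s\geqslant t_*$ and $s^4\in\mathbb N$. Then $s-t_*\leqslant s^{-3}$ and $t_0\leqslant s\leqslant2d^{1/10}$. Since $\widehat u$ is $1$-Lipschitz, and by the minimality of $t_*$,
\[
|\widehat u(s)|\geqslant\tfrac12s^{-2},\qquad
\int_{-s}^s|\widehat u(t)|\,dt\leqslant t_0^{1-1/(4k)}+\frac2{t_0}+\frac2{s^3}\leqslant\Lambda_0.
\]
By \eqref{eq:esseen}, condition (i) of Lemma \ref{lem:transfer} holds with $\Lambda=2\Lambda_0$.

Let $v=u+g/s$ with $g\sim\gamma$. By Lemma \ref{lem:basic}(a),
\[
\E_g\widehat v(s)=\E\bigl[e^{\ii su(X)}e^{-\|\phi(X)\|^2/(2\ell)}\bigr]=e^{-1/2}\widehat u(s)+O(d^{-1/2}).
\]
The map $g\mapsto\widehat v(s)$ is $1$-Lipschitz, so its variance is at most $2/\ell$ by the Gaussian Poincar\'e inequality. As $s^{-2}\geqslant d^{-1/5}/4$, we get $|\widehat v(s)|\geqslant s^{-2}/4\geqslant s^{-3}$ with probability at least $1/2$. So condition (ii) holds with $\V=\{v:|\widehat v(s)|\geqslant s^{-3}\}$.

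Fix $s$. By Lemmas \ref{lem:transfer} and \ref{lem:weyl}, the probability that $\mathcal E$ holds and $\K$ contains such a $u$ is at most
\[
\bigl(Cs^{1-\frac1{4k}}\bigr)^\ell\left(\frac{C\sqrt{\log s}}s\right)^{(1-\frac1{16k})\ell}
\leqslant\Bigl(C\sqrt{\log s}\;s^{-\frac3{16k}}\Bigr)^\ell.
\]
Fix $B$ so large that this is at most $2^{-\ell}$ for all $s\geqslant t_0$. There are at most $d$ possible values of $s$. Together with \eqref{eq:E} and Lemma \ref{lem:coarse}, this proves the claim.

\paragraph{Step 2: All remaining scales.}
Choose a constant $R\geqslant2$ such that $\Prob(|g(x)|>R-1)\leqslant1/8$ for every $x$. Put $\Lambda_1=4R(\Lambda_0+4)$.

Let $u$ be a unit vector satisfying \eqref{eq:middle}. Suppose that $\rho(u,1/s)>\Lambda_1/s$ for some power of two $s\in[1,e^{hd}]$, and take the least such $s$. By \eqref{eq:esseen} and \eqref{eq:middle}, we have $s>\tau^2$. By minimality, condition (i) of Lemma \ref{lem:transfer} holds with $\Lambda=2\Lambda_1$.

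Let $v=u+g/s$. By Markov's inequality, each of the following holds with probability at least $3/4$. First, $\|g\|\leqslant2$. Second, $|g(x)|\leqslant R-1$ on at least half of the measure of $\{x\in\Omega:|u(x)|\leqslant1/s\}$. Suppose both hold. Then $\rho(v,R/s)\geqslant\Lambda_1/(2s)$, and \eqref{eq:fejer} gives
\[
\int_{-s/R}^{s/R}\Bigl(1-\frac{R|t|}s\Bigr)\widehat v_\Omega(t)\,dt\geqslant\frac s{2R}\cdot\frac{\Lambda_1}{2s}=\Lambda_0+4.
\]
The low frequencies cannot account for this. Indeed, $\|v-u\|\leqslant2/s\leqslant2/\tau^2$, so
\[
\int_{-\tau}^\tau|\widehat v_\Omega(t)|\,dt\leqslant\int_{-\tau}^\tau|\widehat u(t)|\,dt+\tau^2\|v-u\|+2\tau\mu(\Omega^c)\leqslant\Lambda_0+3.
\]
Therefore $Q_{s/R}(v)\geqslant1$, and condition (ii) holds with $\V=\{Q_{s/R}\geqslant1\}$.

Fix $s$. By Lemma \ref{lem:transfer} and Proposition \ref{prop:high}, the probability that $\mathcal E$ holds and $\K$ contains such a $u$ is at most $(C\Lambda_1)^\ell d^{-c\ell}\leqslant2^{-\ell}$. There are $O(d)$ possible values of $s$.

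We conclude that, with probability at least $1-e^{-c\ell}$, we have $\rho(u,1/s)\leqslant\Lambda_1/s$ for every $u\in\K$ and every power of two $s\in[1,e^{hd}]$. This implies $\rho(u,\delta)\leqslant2\Lambda_1\max\{\delta,e^{-hd}\}$ for all $\delta\geqslant0$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection*{Auxiliary Results}
Theorem \ref{thm:zeros} controls the linear dependencies that involve a typical sample. The others will involve only boundedly many samples, and we treat them directly. The \emph{nullity} of a list of vectors is its length minus its rank.

\begin{lemma}\label{lem:short}
Suppose that $P$ has an atom, and fix integers $n,a\geqslant1$. Let $\mathcal D$ be the event that $\phi(X^{(1)}),\dots,\phi(X^{(n)})$ have nullity at least $a$. With constants that may depend on $n$ and $a$, the following hold.
\begin{itemize}
\item[(a)] $\Prob(\mathcal D)\leqslant d^Cq_{a+1}^{\,d}$.
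\item[(b)] If $P$ is not uniform, then the probability that $\mathcal D$ holds and no $a+1$ of the samples coincide is at most $e^{-cd}q_{a+1}^{\,d}$.
\end{itemize}
\end{lemma}
\begin{proof}
The space $D=\{z\in\R^n:\sum_iz_i\phi(X^{(i)})=0\}$ is cut out by at most $n$ entries of $\phi$. So $D=D_J$ for some set $J$ of $kn$ input coordinates, where $D_J$ is defined using only the entries of $\phi$ that involve no coordinate outside $J$.

Fix $J$, and condition on these coordinates of all $n$ samples. If $\dim D_J\geqslant a$, choose an $a$-dimensional subspace $E\subseteq D_J$. It is orthogonal to the all-ones vector. If $D=D_J$, then each of the $d-kn$ independent columns $(X_r^{(1)},\dots,X_r^{(n)})$, $r\notin J$, is orthogonal to $E$.

Discard the indices on which $E$ vanishes, and again write $n$ for the number that remain. Then $n\geqslant a+1$. If $n=a+1$ and $E\subseteq D$, the remaining samples coincide. After a union bound over $J$, it is therefore enough to prove the following for $Z\sim P^{\otimes n}$:
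\begin{equation}\label{eq:column}
\Prob(Z\perp E)\leqslant q_{a+1},
\end{equation}
with $q_{a+1}-c$ on the right when $P$ is not uniform and $n\geqslant a+2$.

On the event $Z\perp E$, each $Z_i$ is determined by the others, so it is almost surely an atom. Thus $\Prob(Z\perp E)=\sum_{z\in E^\perp}\prod_ip(z_i)$. Call $\mathcal B\subseteq[n]$ a \emph{base} if the projection $E^\perp\to\R^{\mathcal B}$ is bijective. Bases have size $n-a$. Every index lies in some base, since $E^\perp$ contains the all-ones vector.

Choose a base $\mathcal B_0$, and for each $e\notin\mathcal B_0$ a base $\mathcal B_e$ containing $e$. Let $n_i\geqslant1$ be the number of these $a+1$ bases that contain $i$. Then
\begin{equation}\label{eq:mult}
\sum_i(a+1-n_i)=a(a+1).
\end{equation}
Write $\prod_ip(z_i)=\prod_{\mathcal B}\prod_{i\in\mathcal B}p(z_i)^{1/n_i}$, where $\mathcal B$ runs over the chosen bases. H\"older's inequality gives
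\[
\Prob(Z\perp E)\leqslant\prod_i q_{(a+1)/n_i}^{\,n_i/(a+1)}.
\]
Jensen's inequality gives $q_r\leqslant q_{a+1}^{(r-1)/a}$ for $1\leqslant r\leqslant a+1$. With \eqref{eq:mult}, this proves \eqref{eq:column}.

Now suppose that $P$ is not uniform and $n\geqslant a+2$.

\emph{The case $a\geqslant2$.} Jensen's inequality is strict for $1<r<a+1$, and only finitely many values of $r$ can occur. So it suffices to arrange that $1<n_i<a+1$ for some $i$. If there is no such index, then \eqref{eq:mult} shows that exactly $a+1$ indices have $n_i=1$. Hence some index $f$ lies in all the chosen bases. Since $E$ does not vanish at $f$, there is $e\notin\mathcal B_0$ such that $(\mathcal B_0\setminus\{f\})\cup\{e\}$ is a base. Using this base as $\mathcal B_e$ makes $n_f=a$.

\emph{The case $a=1$.} Let $z$ span $E$. It has at least three entries, all nonzero. Let $\Delta_i=Z_i-Z_i'$, where $Z'$ is an independent copy of $Z$, and put $q'=\max_{x\neq0}\Prob(\Delta_1=x)$. The Cauchy--Schwarz inequality gives $q'\leqslant q_2$. Equality would make the summable function $p$ periodic, so $q'<q_2$. The sum $\sum_{i\geqslant3}z_i\Delta_i$ vanishes with probability at most $q_2$, and $q_2<1$. Conditioning on this sum, and using Cauchy--Schwarz for the first inequality, we get
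\[
\Prob(Z\perp z)^2\leqslant q_2\,\Prob\Bigl(\sum_{i\geqslant2}z_i\Delta_i=0\Bigr)
\leqslant q_2\bigl(q_2^2+(1-q_2)q'\bigr)<q_2^2.
\]
This bound does not depend on $z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}\label{sec:pf-rank}
\begin{proof}
Let $\mathcal M$ be the event that some $j+2$ samples coincide. It implies $\rank\Phi_N<\ell$. A given set of $j+2$ samples coincides with probability $q_{j+2}^{\,d}$. Two different sets both do so with probability at most $(q_{j+2}\max_xp(x))^d$. By the Bonferroni inequalities,
\begin{equation}\label{eq:repeat}
\Prob(\mathcal M)=\bigl(1+O(e^{-cd})\bigr)\binom N{j+2}q_{j+2}^{\,d}.
\end{equation}
For uniform $P$ we have $q_{j+2}=|S|^{-(j+1)}$. So \eqref{eq:repeat} gives both lower bounds.

For the upper bounds, fix $0<h<H$ and take $\Omega$ from Theorem \ref{thm:zeros}. Let $A=\{i:X^{(i)}\notin\Omega\}$. For a large enough constant $K$,
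\[
\Prob(|A|>K)\leqslant(Ne^{-cd})^{K+1}\leqslant e^{-d}q_{j+2}^{\,d}.
\]
Suppose that $|A|\leqslant K$ and $\rank\Phi_N<\ell$. Let $a$ be the smaller of $j+1$ and the nullity of the rows in $A$. Choose a basis among the rows in $A$, and extend it to a basis of the row space using the other rows. At least $j+1$ rows are left out. So there is a set $J$ of $j+1-a$ indices, disjoint from $A$, whose rows lie in the span of the rows outside $J$. This span is a proper subspace of $\R^\ell$.

There are at most $d^C$ choices of $(A,J,a)$. Fix one with $a\leqslant j$. Condition on the samples outside $J$, of which there are at least $\ell-1$, and choose a unit vector $u$ that vanishes on all of them. Each sample in $J$ must lie in $\Omega$ and be a zero of $u$. By Theorem \ref{thm:zeros} and Lemma \ref{lem:short}(a), this choice contributes at most
\[
e^{-c\ell}+d^Cq_{a+1}^{\,d}\bigl(Ce^{-hd}\bigr)^{j+1-a}.
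\]
Here the lemma is not needed when $a=0$, since $q_1=1$. By \eqref{eq:q}, the contribution is at most
\begin{equation}\label{eq:long}
e^{-c\ell}+d^Cq_{j+2}^{\,d}\bigl(e^{-h}/q_2\bigr)^{(j+1-a)d}.
\end{equation}
The term $e^{-c\ell}$ is negligible, because $\ell\geqslant cd^2$.

\subsubsection*{Proof of Part (a)}
By \eqref{eq:q}, we can choose $h<H$ with $e^{-h}<q_2$. The terms \eqref{eq:long} then sum to at most $e^{-cd}q_{j+2}^{\,d}$. By Lemma \ref{lem:short}(b), the choices with $a=j+1$ contribute at most $e^{-cd}q_{j+2}^{\,d}$ outside $\mathcal M$. Together with \eqref{eq:repeat}, this proves (a).

\subsubsection*{Proof of Part (b)}
Here $q_2=e^{-H}$. Use \eqref{eq:long} for $a\leqslant j$, and Lemma \ref{lem:short}(a) for $a=j+1$. This gives
\[
\Prob(\rank\Phi_N<\ell)\leqslant d^C|S|^{-(j+1)d}e^{(j+1)(H-h)d}.
\]
Since $h<H$ was arbitrary, (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smin}}\label{sec:pf-smin}
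\begin{proof}
It suffices to consider $t>0$. Fix $0<h<H$. Let $\Delta_i$ be the distance from the $i$-th row of $\Phi_\ell$ to the span of the others. If $\Phi_\ell$ is invertible, then $\sigma_{\min}^{-2}\leqslant\|\Phi_\ell^{-1}\|_F^2=\sum_i\Delta_i^{-2}$. Otherwise some $\Delta_i$ is zero. In both cases, $\sigma_{\min}\leqslant t$ implies
\[
\sum_i\min\{t^2/\Delta_i^2,1\}\geqslant1.
\]
We have $\Delta_i\geqslant|u(X^{(i)})|$ for any unit vector $u$ that vanishes on the other samples. Conditioning on those samples and applying Theorem \ref{thm:zeros}, we obtain
\[
\E\bigl[\one_\Omega(X^{(i)})\min\{t^2/\Delta_i^2,1\}\bigr]
\leqslant e^{-c\ell}+\int_0^1C\Bigl(\frac t{\sqrt z}+e^{-hd}\Bigr)dz\leqslant C(t+e^{-hd}).
\]
By Markov's inequality,
\[
\Prob(\sigma_{\min}\leqslant t)\leqslant\ell\mu(\Omega^c)+C\ell(t+e^{-hd}).
\]
This proves the first statement.

If $P$ is uniform, then $\mu(\Omega^c)=0$. The last display then holds for every $h<\log|S|$, with a constant $C_h$ that depends on $h$. It remains to remove this dependence from the coefficient of $t$.

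That dependence enters Theorem \ref{thm:zeros} only through $\Lambda_1$. In turn, $\Lambda_1$ depends on $h$ only through the constant in Lemma \ref{lem:transfer}, by way of the bound $e^{h(d+\ell)}\leqslant C^\ell$. For $h<\log|S|$ this bound holds with $C=|S|^2$. So one constant serves for all such $h$, provided $d$ is large in terms of $h$. Letting $h$ tend to $\log|S|$ slowly with $d$ proves the second statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:networks}}\label{sec:pf-networks}
\begin{proof}
For a student $f$, let $u\in\R^\ell$ represent $f-f^*$ on $S^d$. Then
\begin{equation}\label{eq:errors}
\mathcal L(f)=\|u\|^2,\qquad\widehat{\mathcal L}(f)=\|\Phi_Nu\|^2/N.
\end{equation}
Conversely, every $u$ arises in this way. The translates of $\sigma$ span all univariate polynomials of degree at most $\kappa$. So a linear combination of neurons in one layer can compute the $\kappa$-th power of any affine function of the previous layer. After $L$ layers we obtain all linear combinations of the functions $(\langle w,x\rangle+b)^k$, and these span the polynomials of degree at most $k$. Part (a) now follows from \eqref{eq:errors}.

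For part (b), equation \eqref{eq:errors} gives $\mathcal L(f)\leqslant\ell\,\widehat{\mathcal L}(f)/\sigma_{\min}(\Phi_\ell)^2$. Apply Theorem \ref{thm:smin} with $t=\delta/(C\ell)$.
\end{proof}

\begin{thebibliography}{EGKZ20}

\bibitem[ASW15]{ASW} E.~Abbe, A.~Shpilka and A.~Wigderson, \emph{Reed--Muller codes for random erasures and errors}, IEEE Trans. Inform. Theory \textbf{61} (2015).

\bibitem[BV19]{BV} P.~Baldi and R.~Vershynin, \emph{Polynomial threshold functions, hyperplane arrangements, and random tensors}, SIAM J. Math. Data Sci. \textbf{1} (2019).

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[CTV06]{CTV} K.~Costello, T.~Tao and V.~Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. \textbf{135} (2006).

\bibitem[EGKZ20]{EGKZ} M.~Emschwiller, D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g} and I.~Zadik, \emph{Neural networks and polynomial regression. Demystifying the overparametrization phenomena}, arXiv:2003.10523 (2020).

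\bibitem[For02]{For} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. \textbf{65} (2002).

\bibitem[JSS21]{JSS} V.~Jain, A.~Sah and M.~Sawhney, \emph{Singularity of discrete random matrices}, Geom. Funct. Anal. \textbf{31} (2021).

\bibitem[KKS95]{KKS} J.~Kahn, J.~Koml\'os and E.~Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. \textbf{8} (1995).

\bibitem[Kom67]{Kom} J.~Koml\'os, \emph{On the determinant of $(0,1)$ matrices}, Studia Sci. Math. Hungar. \textbf{2} (1967).

\bibitem[Luh26]{Luh} K.~Luh, \emph{Linear independence of random Boolean tensor powers at the dimension threshold}, arXiv:2609.23858 (2026).

\bibitem[MNV16]{MNV} R.~Meka, O.~Nguyen and V.~Vu, \emph{Anti-concentration for polynomials of independent random variables}, Theory Comput. \textbf{12} (2016).

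\bibitem[Men15]{Men} S.~Mendelson, \emph{Learning without concentration}, J. ACM \textbf{62} (2015).

\bibitem[RV08]{RV} M.~Rudelson and R.~Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. \textbf{218} (2008).

\bibitem[RV13]{HW} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013).

\bibitem[SB14]{SB} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning}, Cambridge University Press, 2014.

\bibitem[TV07]{TV} T.~Tao and V.~Vu, \emph{On the singularity probability of random Bernoulli matrices}, J. Amer. Math. Soc. \textbf{20} (2007).

\bibitem[Tik20]{Tik} K.~Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of Math. \textbf{191} (2020).

\bibitem[Ver20]{Ver} R.~Vershynin, \emph{Concentration inequalities for random tensors}, Bernoulli \textbf{26} (2020).

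\end{thebibliography}
\end{document}
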